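# No Compact Lifted Relaxation Matches Projection Cuts in Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection cuts close much of the gap left by lifted relaxations of rank-$k$ matrix completion, at the price of one semidefinite constraint for every set of $k+1$ rows. We prove that no choice of auxiliary variables avoids this price. We give $\binom{n}{k+1}$ completion instances, each solved by a single cut, such that for $k$ up to order $\log n$, any semidefinite relaxation that recovers a constant fraction of their optimal values has size $n^{\Omega(k)}$. We then show that implying all row cuts takes size $(n/k)^{\Theta(k)}$, for $k$ up to a constant fraction of $n$. Finally, the full family of projection cuts follows from one linear matrix inequality when $k=1$, and from no semidefinite relaxation of any size when $2\le k\le n-3$. All bounds are unconditional.

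**Keywords:** Low-rank optimization; semidefinite extension complexity; matrix completion

## 1. Introduction

This paper asks how large a semidefinite relaxation must be to give useful bounds for problems of the form
$$\min_{X\in\mathbb R^{n\times n}} f(X)\quad\text{s.t.}\quad \operatorname{rank}(X)\le k, \tag{1}$$
where $f$ is a convex quadratic. The leading case is matrix completion, with $f(X)=\sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2+\gamma^{-1}\|X\|_F^2$ and $\gamma\in(0,\infty]$.

Cory-Wright and Pauphilet (2026) give a polynomial-size lifted relaxation of (1), which can be weak when $\gamma$ is large. They strengthen it with *projection cuts*, which exploit the bound $\operatorname{rank}(AXB)\le k$. Imposing the cut for every set of $k+1$ rows often closes the gap, but exceeds their computational budget at 40 rows and rank two.

It is natural to hope for a better formulation. The theta body of a graph has polynomial size and implies all of its clique inequalities (Grötschel et al. 1986), and a projection cut is a rank analogue of a clique inequality. We show that rank constraints admit no such formulation.

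Three lines of work are closest to ours.

(i) Lee et al. (2015) proved superpolynomial lower bounds for general semidefinite relaxations of combinatorial problems. Exponential and nearly exponential bounds have since been obtained for matching and constraint satisfaction (OpenAI 2026, Kothari and Lin 2026; see also arXiv:2612.35578), and Gharibian et al. (2026) treat separable quantum states. These results concern other feasible sets.

(ii) Kunisky and Yu (2026) prove a sum-of-squares lower bound for the weak rank principle, which says that a thin product $UV^\top$ is not a large identity matrix. Garlík et al. (2026) treat other proof systems. Such bounds concern fixed hierarchies, whereas a general relaxation may use nonpolynomial functions of $X$.

(iii) Scheiderer (2018) and Fawzi (2021) show that certain convex hulls, including the set of separable states, have no exact semidefinite representation. We adapt their local method to rule out much weaker relaxations.

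**Main contributions:** Our main result (Theorem 1) is an $n^{\Omega(k)}$ lower bound for matrix completion. It holds when the data form one fully observed identity block, and it persists under weak regularization. Enumerating the cuts attains the bound up to the constant in the exponent. The proof encodes an infeasible integer flow problem in a rank-$k$ matrix, in a way that hides the size of each violation. Theorem 2 gives the corresponding bound for implying the row cuts, up to rank linear in $n$. Theorem 3 gives the dichotomy between rank one and higher rank.

As usual in extension complexity, the feasible set may depend on $n$ and $k$, and the instance enters through the objective. This covers the relaxations of Cory-Wright and Pauphilet (2026) with all cuts or with randomly sampled cuts. It does not cover algorithms that select cuts after seeing the instance.

**Structure:** Section 2 converts relaxations into certificates. Section 3 treats matrix completion, and Section 4 treats families of projection cuts. Two general-purpose proofs appear in the supplementary material.

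### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $\mathcal S^N$ for the symmetric matrices of order $N$, and $\mathcal M_k$ for the $n\times n$ matrices of rank at most $k$. The submatrix of $X$ with rows in $R$ is $X_R$, and the corresponding principal submatrix is $X_{R,R}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\Sigma$ be a finite set containing $0$. Every scalar-, vector- or matrix-valued function $g$ on $\Sigma^D$ is the sum of its *components*
$$g_S(z)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(z|_T),\qquad S\subseteq[D],$$
where $z|_T$ is $z$ with the coordinates outside $T$ set to zero. This is the unique decomposition in which $g_S$ depends only on $z_S$ and vanishes when a coordinate in $S$ is zero. We have $\|g_S\|_\infty\le2^{|S|}\|g\|_\infty$, where $\|\cdot\|_\infty$ is the largest Euclidean norm of a value. If $g$ depends only on $z_T$, then $g_S=0$ unless $S\subseteq T$.

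## 2. Lifted Relaxations of Arbitrary Design

This section defines the relaxations we consider (Section 2.1) and shows that small relaxations yield certificates that are nearly local (Section 2.2).

### 2.1. Relaxations and Projection Cuts

Let $W$ be a matrix variable standing for $\operatorname{vec}(X)\operatorname{vec}(X)^\top$. For a quadratic $f$, let $\mathcal L[f]$ be the affine function of $(X,W)$ obtained by replacing each quadratic monomial by its entry of $W$.

A *relaxation of size $N$* is a set $\mathcal C$ of pairs $(X,W)$ with two properties:

- It is the projection of a set defined by one linear matrix inequality of order $N\ge1$ and any number of linear equations.
- It contains $(X,\operatorname{vec}(X)\operatorname{vec}(X)^\top)$ for every $X\in\mathcal M_k$.

Several matrix inequalities count as one block diagonal inequality. We say that $\mathcal C$ *certifies* $f\ge\delta$ if $\mathcal L[f]\ge\delta$ on $\mathcal C$.

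For $A\in\mathbb R^{p\times n}$, put $\Theta=\mathcal L[X^\top A^\top AX]$. The projection cut for $A$ is
$$\exists Z:\quad 0\preceq Z\preceq I_p,\quad \operatorname{tr}Z\le k,\quad \begin{pmatrix}\Theta&(AX)^\top\\ AX&Z\end{pmatrix}\succeq0. \tag{2}$$
It is a *row cut* if $A$ selects $k+1$ rows. Cory-Wright and Pauphilet also link $Z$ to their projection variable. Omitting that link weakens the cut, which only strengthens our lower bounds. Their completion relaxation with all row cuts has size $O\big(n^2+n\binom n{k+1}\big)$.

**Proposition 1.** *If $W\succeq\operatorname{vec}(X)\operatorname{vec}(X)^\top$, then (2) is equivalent to*
$$\mathcal L\big[\|AXB-I_p\|_F^2\big]\ge p-k\qquad\forall B\in\mathbb R^{n\times p}. \tag{3}$$

*Proof of Proposition 1.* Put $M=AX$. The left side of (3) equals $\operatorname{tr}(B^\top\Theta B)-2\operatorname{tr}(MB)+p$. Given (2), multiply the block matrix by $(B^\top,-I)$ and its transpose, and take the trace to get (3).

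Conversely, $\Theta\succeq M^\top M$, so $Z=M\Theta^\dagger M^\top$ satisfies the block inequality and $0\preceq Z\preceq I$. Taking $B=\Theta^\dagger M^\top$ in (3) gives $\operatorname{tr}Z\le k$. ∎

### 2.2. From Small Relaxations to Local Certificates

The first step is the standard factorization of a semidefinite lift (Gouveia et al. 2013, Scheiderer 2018, Fawzi 2021). Section EC.1 gives the proof.

**Proposition 2.** *For every relaxation of size $N$ there is a vector space $\mathcal U$ of semialgebraic functions on $\mathcal M_k$, of dimension at most $N^2+1$, such that whenever the relaxation certifies $f\ge\delta$, the function $f-\delta$ is a sum of squares of elements of $\mathcal U$.*

The second step is a lifting statement. For a table $x\in\Sigma^{D\times q}$ and pointers $y\in[q]^D$, let $x_y=(x_{1,y_1},\dots,x_{D,y_D})$. The principle that small certificates for all the functions $\Phi(x_y)$ give a low-degree certificate for $\Phi$ is due to Lee et al. (2015), and Kothari and Lin (2026) prove a strong version. We claim no novelty for the principle. Section EC.2 proves the form we need, which allows large alphabets and matrix values.

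**Proposition 3.** *Let $s=|\Sigma|\ge2$, and let $\Phi:\Sigma^D\to\mathcal S^m$ satisfy $\operatorname{tr}\Phi\le M$. Let $\mathcal V$ be a space of functions on $\Sigma^{D\times q}$ of dimension at most $r$. Suppose that, for at least a fraction $\varepsilon>0$ of the $y\in[q]^D$, there is a matrix $g_y$ with entries in $\mathcal V$ such that $\Phi(x_y)=g_y(x)^\top g_y(x)$ for all $x$. Then $\Phi=\psi^\top\psi$ for a matrix-valued function $\psi$ on $\Sigma^D$ whose components satisfy*
$$\|\psi_S\|_\infty^2\le\varepsilon^{-1/2}s^{3D}r^2M\,q^{-|S|/2}\qquad\forall S\subseteq[D].$$

## 3. A Tight Lower Bound for Matrix Completion

For $R\subseteq[n]$ with $|R|=k+1$, consider the completion objective
$$f_R(X)=\|X_{R,R}-I_{k+1}\|_F^2+\gamma^{-1}\|X\|_F^2 .$$
For $\gamma=\infty$, its minimum over $\mathcal M_k$ is $1$. For every $\gamma$, the row cut for $R$ certifies $f_R\ge1$, by Proposition 1.

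**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $C\le k<n$, let $\delta,\varepsilon\in(0,1]$, and let $(2^k/\delta)^Cn^2\le\gamma\le\infty$. If a relaxation of size $N$ certifies $f_R\ge\delta$ for at least a fraction $\varepsilon$ of the sets $R$, then*
$$N\ge\varepsilon\,n^{ck}\,(\delta/2^k)^{Ck}.$$

**Remark 1.** Let $c'>0$ be a small constant, and suppose that $C\le k\le c'\log n$ and $n^{-c'}\le\delta\le1$. Then the smallest relaxation certifying $f_R\ge\delta$ for all $R$ has size $n^{\Theta(k)}$. The same is true if only one percent of the sets $R$ must be certified.

Section 3.1 encodes a flow problem in a low-rank matrix. Section 3.2 shows that bounded local certificates cannot detect its infeasibility. Section 3.3 combines the two.

### 3.1. Encoding Flows in a Low-Rank Matrix

Let $L=\lfloor k/2\rfloor+1$. There are absolute constants $\Delta,h>0$ and a bipartite graph $G$, with $L$ vertices on each side and degrees at most $\Delta$, in which every set $Q$ of at most $L$ vertices has at least $h|Q|$ boundary edges (see Hoory et al. 2006). Let $E$ be its edge set, and put $D=|E|$ and $d=\lfloor hL/4\rfloor$. Since $k\ge C$, we have $d\ge\max\{\Delta,ck\}$.

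View $z\in\mathbb Z^E$ as an $L\times L$ matrix supported on $E$. A left vertex $i$ is *satisfied* if row $i$ sums to $0$. A right vertex $j$ is satisfied if column $j$ sums to $1$ when $j=1$, and to $0$ otherwise. No $z$ satisfies every vertex.

Let $w_2,\dots,w_L$ be the standard basis of $\mathbb R^{L-1}$, and let $w_1=-\sum_{i\ge2}w_i$. For satisfied vertices, define vectors in $\mathbb R^{2L-2}$ by
$$u_i=\Big(\sum_{j\ge2}z_{ij}w_j,\ w_i\Big),\qquad v_j=\Big(w_j,\ -\sum_{i\ge2}z_{ij}w_i\Big).$$
For an unsatisfied vertex, set the vector to zero. If $i$ and $j$ are both satisfied, then
$$\langle u_i,v_j\rangle=z_{ij}-(z_{ij}-1_{i=j=1})=1_{i=j=1}.$$

Fix $\tau\in(0,1]$, and let $(a_t,b_t)$ run through the following $2L-1$ pairs:
$$(u_1,v_1),\qquad \big(u_i/\tau,\ \tau(0,w_i)\big)\ \ (i\ge2),\qquad \big(\tau(w_j,0),\ v_j/\tau\big)\ \ (j\ge2).$$
If $k$ is odd, add one coordinate and the pair $(e_k,e_k)$. We now have $k+1$ pairs of vectors in $\mathbb R^k$. Pair $t$ depends on a set $E_t$ of at most $2\Delta$ edges.

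Put $J(z)=(\langle a_t,b_{t'}\rangle)_{t,t'}$. Each entry involves at most two vertices. If one of them is unsatisfied, the entry is zero. Otherwise it agrees with the identity matrix, except that $\langle u_1,\tau(0,w_i)\rangle=\langle\tau(w_j,0),v_1\rangle=-\tau$. We have shown:

> $(\ast)$ Each entry of $J(z)-I$ depends only on the edges incident to at most two vertices. Its absolute value is always at most $1$, and is at most $\tau$ when those vertices are satisfied.

Adding up the flow equations refutes them at once, but that argument uses the magnitudes of the violations. By $(\ast)$, the loss $\|J(z)-I\|_F^2$ does not see those magnitudes.

### 3.2. Failure of Bounded Local Certificates

The next result builds a functional that behaves like an expectation over feasible flows. The gluing of phases in its last step follows the idea of Grigoriev (2001) and Schoenebeck (2008) for parity equations. Over the integers an exact version is impossible, because of the linear refutation, so we use approximate translation invariance.

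**Proposition 4.** *There is an absolute constant $C_0$ such that the following holds. Let $K\ge1$ be an integer, $\Sigma=\{-DK,\dots,DK\}$, and $\eta=C_0^DK^{-1/2}$. There is a linear functional $\Lambda$ on the real functions on $\Sigma^E$ such that:*

*(a) $\Lambda1=1$ and $|\Lambda g|\le3^D\|g\|_\infty$.*

*(b) Suppose that $|g|\le1$, that $g$ depends only on the edges incident to at most two vertices, and that $g\le\theta$ when those vertices are satisfied. Then $\Lambda g\le\theta+\eta$.*

*(c) For each $|S|\le d$, let $\varphi_S$ be a vector-valued function of $z_S$ with $\|\varphi_S\|_\infty\le1$. Then $\Lambda\|\sum_S\varphi_S\|^2\ge-\eta$.*

*Proof of Proposition 4.* Extend all functions to $\mathbb Z^E$ by clipping each coordinate to $\Sigma$.

**Large components.** Let $S\subseteq E$ with $|S|\le2d\le hL/2$. If all connected components of $G-S$ had at most $L$ vertices, expansion would give $2|S|\ge2hL$, which is false. So one component $V_S$ has more than $L$ vertices. Its complement has at most $|S|/h\le L/2$ vertices.

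Thus any three sets of the form $V_S$ intersect, and $V_S\subseteq V_T$ when $T\subseteq S$. Fix a vertex $o_S\in V_S$.

**Flows with one defect.** Orient the edges from left to right, and let $\partial z$ be the vector of net inflows. Let $o_*$ be right vertex $1$. A vertex is satisfied exactly when $\partial z$ agrees there with $e_{o_*}$.

Fix a spanning tree, and let $t_o$ be the tree flow with $\partial t_o=e_{o_*}-e_o$. The lattice $\mathcal Z$ of integer circulations is freely parametrized by the values on non-tree edges. Let $\mathcal B\subset\mathcal Z$ be the box where these values lie in $[K]$. For $\sigma\in\mathcal B$, the flow $t_o+\sigma$ lies in $\Sigma^E$ and satisfies every vertex except $o$. Let $\mathbb E_o$ denote the average over these flows.

Put $\eta_0=\sqrt{6D/K}$. If the non-tree entries of $\sigma\in\mathcal Z$ lie in $[-3,3]$, then
$$|\mathcal B\,\triangle\,(\mathcal B+\sigma)|\le\eta_0^2|\mathcal B|. \tag{4}$$
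For $o\in V_S$, choose a unit flow $\pi_{S,o}$ along a simple path in $G-S$ with $\partial\pi_{S,o}=e_{o_S}-e_o$. Set
$$\sigma_{S,o}=t_o-t_{o_S}-\pi_{S,o}\in\mathcal Z.$$
The flows $t_o$ and $t_{o_S}+\sigma_{S,o}$ agree on $S$, and (4) applies to $\sigma_{S,o}$. Hence, if $g$ depends only on $z_S$,
$$|\mathbb E_og-\mathbb E_{o_S}g|\le\eta_0^2\|g\|_\infty\qquad\forall o\in V_S. \tag{5}$$

**The functional.** Define $\Lambda g=\sum_{|T|\le2d}\mathbb E_{o_T}g_T$, using the components of $g$. Part (a) is immediate.

Suppose $g$ depends only on $z_S$, where $|S|\le2d$. Since $o_S\in V_T$ for all $T\subseteq S$, applying (5) to each component gives
$$|\Lambda g-\mathbb E_{o_S}g|\le3^D\eta_0^2\|g\|_\infty. \tag{6}$$
For (b), let $S$ be the set of edges incident to the given vertices. These vertices are isolated in $G-S$, so they differ from $o_S$. Thus $\mathbb E_{o_S}g\le\theta$, and (6) gives (b).

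**Positivity.** For $|S|\le d$ and a vertex $o$, define a function on $\mathcal Z$, of $\ell^2$ norm at most $1$, by
$$\varphi_S^o(\sigma)=|\mathcal B|^{-1/2}\,1_{\mathcal B}(\sigma)\,\varphi_S(t_o+\sigma).$$
For $o\in V_S$, (4) shows that $\varphi_S^o$ is within $\eta_0$ of $\varphi_S^{o_S}(\cdot+\sigma_{S,o})$ in $\ell^2$.

Let $\alpha_S(\chi)$ be the Fourier transform of $\varphi_S^{o_S}$, where $\chi$ ranges over the characters of $\mathcal Z$ with Haar probability measure. Translation by $\sigma$ multiplies it by $\chi(\sigma)$. For $|S|,|T|\le d$, put
$$\omega_{ST}(\chi)=\chi(\sigma_{S,o}-\sigma_{T,o}),\qquad\text{where } o=o_{S\cup T}.$$
Since $\mathbb E_o\langle\varphi_S,\varphi_T\rangle=\langle\varphi_S^o,\varphi_T^o\rangle_{\ell^2}$, inequality (6) and Parseval's identity give
$$\Big|\Lambda\langle\varphi_S,\varphi_T\rangle-\int\omega_{ST}\langle\alpha_S,\alpha_T\rangle\,d\chi\Big|\le3^D\eta_0^2+2\eta_0. \tag{7}$$

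We next show that $\omega$ is close to a rank-one positive semidefinite matrix wherever it matters. Let $\mathcal Z_S$ be the set of circulations that vanish on $S$ and have entries in $[-3,3]$. Put $\rho_S(\chi)=\max_{\sigma\in\mathcal Z_S}|\chi(\sigma)-1|$. By (4), translation by $\sigma\in\mathcal Z_S$ moves $\varphi_S^{o_S}$ by at most $\eta_0$. Since $|\mathcal Z_S|\le7^D$,
$$\int\rho_S^2\,\|\alpha_S\|^2\,d\chi\le7^D\eta_0^2. \tag{8}$$

Let $o=o_{S\cup T}$ and $o'\in V_{S\cup T}$. Take a unit flow $\pi$ along a simple path avoiding $S\cup T$, with $\partial\pi=e_o-e_{o'}$. Then
$$(\sigma_{S,o'}-\sigma_{T,o'})-(\sigma_{S,o}-\sigma_{T,o})=(\pi_{S,o}+\pi-\pi_{S,o'})-(\pi_{T,o}+\pi-\pi_{T,o'}).$$
The two terms on the right lie in $\mathcal Z_S$ and $\mathcal Z_T$. Therefore
$$|\omega_{ST}-\chi(\sigma_{S,o'}-\sigma_{T,o'})|\le\rho_S+\rho_T\qquad\forall o'\in V_{S\cup T}. \tag{9}$$

Fix $\chi$, and let $P$ minimize $\rho_P(\chi)$ over $|P|\le d$. Apply (9) three times at a common vertex of $V_{S\cup T}$, $V_{S\cup P}$ and $V_{T\cup P}$. This gives
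$$|\omega_{ST}-\omega_{SP}\overline{\omega_{TP}}|\le2(\rho_S+\rho_T+\rho_P)\le3(\rho_S+\rho_T).$$
Consequently,
$$\sum_{S,T}\omega_{ST}\langle\alpha_S,\alpha_T\rangle\ge\Big\|\sum_S\omega_{SP}\alpha_S\Big\|^2-6\sum_{S,T}\rho_S\|\alpha_S\|\|\alpha_T\|.$$
Drop the square and integrate. By (7), (8) and the Cauchy–Schwarz inequality,
$$\Lambda\Big\|\sum_S\varphi_S\Big\|^2\ge-4^D\big(3^D\eta_0^2+2\eta_0+6\cdot7^{D/2}\eta_0\big).$$
The right side is at least $-\eta$ when $C_0$ is large enough. ∎

### 3.3. Completing the Lower Bound

*Proof of Theorem 1.* Put $M=(k+1)^2$ and $\tau^2=\delta/(8M)$. Take the least $K$ for which $4^DM\eta\le\delta/8$. Since $D\le Ck$, the alphabet has size $s\le(2^k/\delta)^C$. Let
$$q=\big\lfloor(n/(k+1))^{1/(2\Delta)}\big\rfloor.$$

**The low-rank matrices.** We index rows and columns by local pointer values, in the manner of Raz and McKenzie (1999). An index is a pair $(t,\xi)$ with $t\in[k+1]$ and $\xi\in[q]^{E_t}$. There are at most $n$ indices. For a table $x\in\Sigma^{E\times q}$, set
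$$X(x)_{(t,\xi),(t',\xi')}=\langle a_t(x_\xi),\,b_{t'}(x_{\xi'})\rangle,$$
where $x_\xi=(x_{e,\xi_e})_{e\in E_t}$. Embed the indices in $[n]$, and fill the remaining entries with zeros. Then $X(x)\in\mathcal M_k$.

For $y\in[q]^E$, the set $R(y)=\{(t,y_{E_t}):t\in[k+1]\}$ satisfies
$$X(x)_{R(y),R(y)}=J(x_y).$$
Under a uniformly random embedding, each $R(y)$ is a uniformly random $(k+1)$-set. We may therefore fix an embedding for which $f_{R(y)}\ge\delta$ is certified for at least a fraction $\varepsilon$ of the $y$.

**A local certificate.** The entries of $X(x)$ are at most $(\Delta D^2K^2+L)/\tau^2$ in absolute value, which is at most a fixed power of $2^k/\delta$. The assumption on $\gamma$ thus gives $\gamma^{-1}\|X(x)\|_F^2\le\delta/2$. Put $\Phi(z)=\|J(z)-I\|_F^2-\delta/2$. Then $\Phi\le M$, and
$$\Phi(x_y)=\big(f_{R(y)}(X(x))-\delta\big)+\big(\delta/2-\gamma^{-1}\|X(x)\|_F^2\big).$$
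The last term is the square of a function of $x$ that does not depend on $y$. By Proposition 2, Proposition 3 applies with $r=N^2+2$. It gives $\Phi=\|\psi\|^2$ with
$$\|\psi_S\|_\infty^2\le\varepsilon^{-1/2}s^{3D}r^2Mq^{-|S|/2}. \tag{10}$$
Since $\|\psi\|_\infty^2\le M$, we also have $\|\psi_S\|_\infty\le2^{|S|}\sqrt M$.

**A large component.** Let $\bar\psi=\sum_{|S|\le d}\psi_S$. By $(\ast)$ and Proposition 4,
$$\Lambda\Phi\le M(\tau^2+\eta)-\delta/2\le-\delta/4,\qquad \Lambda\|\bar\psi\|^2\ge-4^DM\eta\ge-\delta/8.$$
Both $\psi$ and $\bar\psi$ are bounded by $3^D\sqrt M$. Part (a) of Proposition 4 therefore gives
$$\delta/8\le3^D\,\big\|\,\|\psi\|^2-\|\bar\psi\|^2\big\|_\infty\le2\cdot9^D\sqrt M\,\|\psi-\bar\psi\|_\infty .$$
So some $S$ with $|S|>d$ has $\|\psi_S\|_\infty\ge\delta/(16\cdot18^D\sqrt M)$. Comparing with (10),
$$r^2\ge\sqrt\varepsilon\,q^{d/2}(\delta/2^k)^{Ck}.$$
The theorem follows from $r\le3N^2$, $d\ge ck$, and $q\ge\frac12(n/(k+1))^{1/(2\Delta)}$. ∎

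**Remark 2.** The proof uses only matrices whose entries are at most $(2^k/\delta)^C$ in absolute value. Giving the relaxation an entrywise big-$M$ bound of that size therefore does not help.

## 4. Lower Bounds for Families of Projection Cuts

By Proposition 1, a cut covers every right factor $B$, including arbitrarily large ones. Section 4.1 uses this freedom to replace semialgebraic certificates by polynomial ones. We then treat row cuts (Section 4.2) and arbitrary cuts (Section 4.3).

### 4.1. Rescaling Certificates

A semialgebraic function on a Euclidean space is analytic on a dense open set (Bochnak et al. 1998). Magnifying a neighborhood of such a point is the idea behind the obstruction of Scheiderer (2018). We need a version that keeps track of dimension.

**Proposition 5.** *Let $\mathcal U$ be a finite-dimensional space of functions $g(x,b)$, where $x$ ranges over a finite set and $g$ is analytic in $b$ on a ball around $0$. There is a space $\mathcal U_0$ of functions polynomial in $b$, with $\dim\mathcal U_0\le\dim\mathcal U$, that has the following property. If $f(x,b/\tau)$ is a sum of squares from $\mathcal U$ for every $\tau>0$, then $f$ is a sum of squares from $\mathcal U_0$.*

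*Proof of Proposition 5.* Filter $\mathcal U$ by the order of vanishing at $b=0$, minimized over $x$. Choose a basis $g_1,\dots,g_r$ adapted to this filtration, with orders $\nu_1,\dots,\nu_r$. As $\tau\to0$, the vector $v_\tau=(\tau^{-\nu_i}g_i(x,\tau b))_i$ converges pointwise to the vector $v_0$ of lowest-order homogeneous parts. The entries of $v_0$ are linearly independent. Let $\mathcal U_0$ be their span.

By hypothesis, $f=v_\tau^\top G_\tau v_\tau$ wherever $v_\tau$ is defined, for some $G_\tau\succeq0$. Evaluate this identity at $r$ points where the values of $v_0$ form a basis of $\mathbb R^r$. This shows that $G_\tau$ stays bounded as $\tau\to0$. A limit point $G\succeq0$ satisfies $f=v_0^\top Gv_0$. ∎

### 4.2. Row Cuts

For relaxations that imply the row cuts, even approximately, the restriction to logarithmic rank disappears.

**Theorem 2.** *Let $k\ge1$, $n\ge2k+1$ and $\delta\in(0,1]$. Suppose a relaxation of size $N$ certifies $\|X_RB-I_{k+1}\|_F^2\ge\delta$ for all $|R|=k+1$ and all $B\in\mathbb R^{n\times(k+1)}$. Then*
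$$N\ge\delta^{1/4}\Big(\frac{n}{Ck}\Big)^{(k+1)/16}.$$
*In particular, for $k\le cn$, the smallest relaxation implying all row cuts has size $(n/k)^{\Theta(k)}$.*

*Proof of Theorem 2.* Put $p=k+1$ and $q=\lfloor n/p\rfloor$. Let the columns of $U_0\in\mathbb R^{p\times k}$ be an orthonormal basis of $\mathbf 1^\perp$. For $x\in\{0,1\}^{p\times q}$, define $U(x)\in\mathbb R^{n\times k}$ by taking row $(i,j)$ to be $x_{ij}$ times row $i$ of $U_0$. Any remaining rows are zero.

**Reduction to the cube.** Let $\mathcal U$ be the space from Proposition 2. Choose $V_0\in\mathbb R^{n\times k}$ near which $V\mapsto g(U(x)V^\top)$ is analytic for all $g\in\mathcal U$ and all $x$. Since $n\ge k+p$, there is $B\in\mathbb R^{n\times p}$ with $B^\top B=I$ and $V_0^\top B=0$. For $H\in\mathbb R^{k\times p}$, consider
$$X=U(x)(V_0^\top+HB^\top).$$
Apply the hypothesis with rows $\{(i,y_i):i\in[p]\}$ and right factor $B/\tau$. It shows that $f(x_y,H/\tau)$ is a sum of squares from $\mathcal U$, where
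$$f(z,H)=\|\operatorname{Diag}(z)U_0H-I_p\|_F^2-\delta .$$

By Proposition 5, every $f(x_y,H)$ is a sum of squares from one space $\mathcal U_0$ of polynomials in $H$. The polynomials being squared are affine in $H$, because $f$ is quadratic in $H$. Their coefficients lie in a space of functions of $x$ of dimension at most $r=(N^2+1)p^2$.

Let $\Phi(z)$ be the matrix of $f(z,\cdot)$ as a quadratic form in $(1,\operatorname{vec}H)$. Its trace is at most $p^2$. Proposition 3 gives $\Phi=\psi^\top\psi$ with
$$\psi(z)=\sum_S\Psi_S\prod_{i\in S}z_i,\qquad\|\Psi_S\|_F^2\le8^pr^2p^2q^{-|S|/2}. \tag{11}$$
Write $\Psi[H]$ for the product of a matrix $\Psi$ with the vector $(1,\operatorname{vec}H)$. Then $\|\psi(z)[H]\|^2=f(z,H)$, and
$$\|\psi(z)[H]-\psi(z)[H']\|=\|\operatorname{Diag}(z)U_0(H-H')\|_F. \tag{12}$$

**Extrapolation to the all-ones point.** The columns of $I-e_i\mathbf 1^\top$ sum to zero, so this matrix equals $U_0H_i$ for some $H_i$ with $\|H_i\|_F^2=2k$. If $z_i=0$, then $\operatorname{Diag}(z)U_0H_i=\operatorname{Diag}(z)$. By (12), the vector $\psi(z)[H_i]$ is therefore the same for all $i$ with $z_i=0$.

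The coefficient $\Psi_S$ is a signed sum of values of $\psi$ at points supported in $S$. Hence, for $S\ne[p]$, the vector $\zeta_S=\Psi_S[H_i]$ is the same for all $i\notin S$. Define
$$\zeta(z)=\sum_{S\ne[p]}\zeta_S\prod_{i\in S}z_i .$$
If $z_i=0$, then $\zeta(z)=\psi(z)[H_i]$, and so $\|\zeta(z)\|^2=p-\sum_jz_j-\delta$.

The function $\|\zeta(z)\|^2-(p-\sum_jz_j-\delta)$ thus vanishes on the cube except at $z=\mathbf 1$, where it is at least $\delta$. That value is the coefficient of $z_1\cdots z_p$ in its multilinear expansion. Using (11),
$$\delta\le\sum_{\substack{S,T\ne[p]\\S\cup T=[p]}}\langle\zeta_S,\zeta_T\rangle\le3^p(2k+1)\,8^pr^2p^2\,q^{-p/4}.$$
Since $r\le2N^2p^2$ and $q\ge n/(4k)$, the lower bound follows. Enumerating the cuts gives the upper bound. ∎

### 4.3. Arbitrary Cuts

When the left factor is also arbitrary, rank one separates from all higher ranks.

**Theorem 3.**

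*(a) For $k=1$, a relaxation of size $n^2+1$ implies (2) for every $A$.*

*(b) Let $2\le k<p\le n-2$ and $\delta>0$. No relaxation of any size certifies $\|AXB-I_p\|_F^2\ge\delta$ for all $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{n\times p}$. In particular, none implies all projection cuts.*

*Proof of Theorem 3.* (a) Impose $W\succeq\operatorname{vec}(X)\operatorname{vec}(X)^\top$, and set the linearization of every $2\times2$ minor of $X$ to zero. For $M=AXB$,
$$\|M-I_p\|_F^2-(p-1)=\tfrac12\|M-M^\top\|_F^2+(\operatorname{tr}M-1)^2+\big(\operatorname{tr}(M^2)-(\operatorname{tr}M)^2\big).$$
The first two terms have nonnegative linearizations. The last is a linear combination of $2\times2$ minors of $X$, by the Cauchy–Binet formula. Hence (3) holds, and Proposition 1 gives (2).

(b) Suppose such a relaxation exists, and let $\mathcal U$ be its space from Proposition 2. The functions $g(UV^\top)$, $g\in\mathcal U$, are analytic near some pair $(U_0,V_0)$ of $n\times k$ matrices of rank $k$. The family of inequalities is invariant under changes of basis on either side, so we may assume $U_0=V_0=(I_k,0)^\top$.

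Let $t=p-k+2$, $F\in\mathbb R^{t\times2}$ and $H\in\mathbb R^{2\times t}$. Insert $F$ into $U_0$, and $H^\top$ into $V_0$, in rows $k+1,\dots,k+t$ and the last two columns. The resulting matrix $UV^\top$ has the principal submatrix $\operatorname{Diag}(I_{k-2},FH)$. Let $A$ and $B$ extract this submatrix and divide its last $t$ rows and columns by $\tau$. Proposition 5 then gives polynomials $g_l$ with
$$\|FH-I_t\|_F^2-\delta=\sum_lg_l(F,H)^2. \tag{13}$$

We show that (13) is impossible. The left side is quadratic in each of $F$ and $H$, and is constant when either is zero. So each $g_l$ is a constant plus a bilinear form. If $FH=0$, the left side is constant along the ray through $(F,H)$, so the bilinear form vanishes at $(F,H)$.

Take $F=e_ia^\top$ and $H=be_j^\top$. A bilinear form in $(a,b)$ that vanishes whenever $a\perp b$ is a multiple of $a^\top b$. Thus each $g_l$ is an affine function of $Y=FH$.

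Now (13) is an identity between quadratic polynomials in $Y$, valid whenever $\operatorname{rank}Y\le2$. In particular it holds for all $Y$ with at most two nonzero entries, and therefore for all $Y$. At $Y=I_t$ it expresses $-\delta$ as a sum of squares, a contradiction. ∎

## 5. Conclusion

The strength of projection cuts cannot be packed into a compact semidefinite relaxation. For matrix completion with rank up to order $\log n$, enumerating the row cuts is optimal up to the constant in the exponent, even against relaxations that recover only a small fraction of the bound. Implying the row cuts takes exponential size at linear rank, and implying all cuts is impossible already for $5\times5$ matrices of rank two.

Each completion instance in Theorem 1 is settled by one cut chosen after the instance is seen. Separating cuts is therefore provably more powerful than enlarging a fixed lift. We do not know whether the completion instances alone force size $(n/k)^{\Omega(k)}$ when $k$ is much larger than $\log n$.

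## Supplementary Material

### EC.1. Proof of Proposition 2

Let the relaxation be the projection of a set $\mathcal F$ of triples $(X,W,u)$, defined by linear equations and $\mathcal A(X,W,u)\succeq0$. Restrict to the affine hull of $\mathcal F$. On this hull, the range of $\mathcal A$ is contained in its range at a relative interior point of $\mathcal F$. After compressing $\mathcal A$ to that range, Slater's condition holds.

If the relaxation certifies $f\ge\delta$, semidefinite duality gives $G\succeq0$ and $\mu\ge0$ such that $\mathcal L[f]-\delta=\langle G,\mathcal A\rangle+\mu$ on the affine hull.

By semialgebraic choice, there is a semialgebraic map $u(X)$ with $(X,\operatorname{vec}(X)\operatorname{vec}(X)^\top,u(X))\in\mathcal F$ for all $X\in\mathcal M_k$. Let $P(X)$ be the positive semidefinite square root of $\mathcal A$ at this point. Then
$$f(X)-\delta=\|G^{1/2}P(X)\|_F^2+\mu .$$
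Take $\mathcal U$ to be the span of $1$ and the entries of $P$. ∎

### EC.2. Proof of Proposition 3

We use the inequality $\|A^{1/2}-B^{1/2}\|\le\||A-B|^{1/2}\|$, valid for $A,B\succeq0$ and every unitarily invariant norm (Bhatia 1997, Theorem X.1.3). For the Schatten 4-norm it gives
$$\|(A^{1/2}-B^{1/2})^2\|_F\le\|A-B\|_F. \tag{14}$$
For a matrix-valued function $H$, write $\|H\|_{L^2}=(\mathbb E\|H\|_F^2)^{1/2}$, with all arguments uniform.

**One coordinate.** Let $H(\xi)\succeq0$ be a function of $\xi\in\Sigma^q$. For $j\in[q]$ and $a\in\Sigma$, put
$$H_a(j)=\mathbb E[H\mid\xi_j=a],\qquad P_a=H_a(j)^{1/2}.$$
Let $B$ be the block row with blocks $P_0$ and $q^{1/4}(P_a-P_0)$ for $a\ne0$. Set $H'(j)=B^\top B$. With $\beta(a)=e_0+q^{-1/4}1_{a\ne0}\,e_a\in\mathbb R^\Sigma$, we have $B(\beta(a)\otimes I)=P_a$. Therefore
$$H_a(j)=(\beta(a)\otimes I)^\top H'(j)\,(\beta(a)\otimes I). \tag{15}$$
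By (14),
$$\|H'(j)\|_F=\|BB^\top\|_F\le\|H_0(j)\|_F+\sqrt q\sum_{a\ne0}\|H_a(j)-H_0(j)\|_F .$$
The functions $\mathbb E[H\mid\xi_j]-\mathbb EH$, for $j\in[q]$, are projections of $H$ onto mutually orthogonal subspaces. Bessel's inequality gives $\|H_a-\mathbb EH\|_{L^2}\le\sqrt{s/q}\,\|H\|_{L^2}$ for each $a$. Hence
$$\|H'\|_{L^2}\le\big(1+\sqrt s+2(s-1)\sqrt s\big)\|H\|_{L^2}\le s^3\|H\|_{L^2}. \tag{16}$$

**Normalization.** We may assume $\dim\mathcal V=r$. Choose points $x^1,\dots,x^r$ that maximize the absolute determinant of evaluation on $\mathcal V$. Let $v=(v_1,\dots,v_r)^\top$ be the basis with $v_i(x^j)=1_{i=j}$. Cramer's rule gives $|v_i|\le1$, so $F=vv^\top$ satisfies $\|F\|_{L^2}\le r$.

**All coordinates.** Starting from $F$, apply the one-coordinate construction to each row of the table $x$ in turn, holding the other arguments fixed. Each step replaces one row by a pointer. The result is a function $F'(y)\succeq0$, and (16) gives $\|F'\|_{L^2}\le s^{3D}r$.

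Conditional expectations commute with congruences by constant matrices. So (15) gives
$$\mathbb E[F(x)\mid x_y=z]=T(z)^\top F'(y)\,T(z),\qquad T(z)=\beta(z_D)\otimes\cdots\otimes\beta(z_1)\otimes I_r .$$
Expanding the tensor product shows that the component $T_S(z)$ has operator norm at most $q^{-|S|/4}$.

Among the $y$ for which $g_y$ exists, fix one with $\|F'(y)\|_F\le\varepsilon^{-1/2}s^{3D}r$. Stack the matrices $g_y(x^1),\dots,g_y(x^r)$ into a matrix $\Gamma$. Then $g_y(x)=(v(x)^\top\otimes I)\Gamma$ and $\|\Gamma\|_F^2\le rM$.

Average the identity $\Phi(x_y)=\Gamma^\top(F(x)\otimes I)\Gamma$ over the tables with $x_y=z$. This gives $\Phi=\psi^\top\psi$ for
$$\psi(z)=\big((F'(y)^{1/2}\,T(z))\otimes I\big)\Gamma .$$
Its components satisfy $\|\psi_S\|_\infty^2\le\|F'(y)\|_F\,q^{-|S|/2}\,rM$, which is the stated bound. ∎
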